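# A short proof of the optimal rate of two-stage Sobol estimation for stochastic computer models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When Sobol indices of a stochastic model are estimated, the budget must be divided between new inputs and repeated runs at the same input. Mazo proposed to learn this division from a pilot sample. His main theorem says that, with a budget T, the relative loss with respect to an oracle can be made of order T^{−2/5}, and of no smaller order. A short, self-contained proof is given, together with proofs of the two central limit theorems that precede it. The estimators are compared in mean square with ordinary sample means, so that the classical central limit theorem is enough. The centering of the pilot estimator and the loss are computed exactly, and optimality follows by multiplying three inequalities. The original envelope assumption is weakened to a moment assumption, the nonzero-bias assumption is removed, and an additive constant missing from the limit law is restored.

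**Keywords:** Sobol; stochastic model; nested Monte-Carlo; pilot sample; optimal rate.

**Contents**

1. Introduction
2. Sensitivity indices of a stochastic model
3. The balance between explorations and repetitions
4. The two-stage procedure
5. Illustration on the linear model
6. Discussion

A. Proofs
B. Two lemmas for the asymptotics

## 1 Introduction

A Sobol index [9] is the fraction of the variance of a model output that is explained by one input. If the model is stochastic, Monte-Carlo estimation involves two sample sizes: the number n of explorations of the input space and the number m of repetitions at each of them.

Mazo [7] gave three theorems on this problem. The first is the asymptotic normality of two kinds of Sobol estimators. The second is the asymptotic normality of an estimator of the best value of m. The third and main one gives the optimal rate of a procedure that spends part of the budget on estimating this value. His proofs encode the estimators by matrices of exponents, expand their moments according to coincidences among indices, and check the Lindeberg–Feller conditions. The third theorem also needs several Taylor expansions and an argument by contradiction in three cases. All comments below refer to the version [7]; the proofs in its later revision [8] were not examined.

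The closest other result is due to Janon et al. [4, Proposition 3.3]. They prove a central limit theorem for a Sobol estimator computed from outputs with a vanishing perturbation, under uniformly bounded moments of order greater than four. In nested simulation, the balance between a bias of order 1/m and a variance of order 1/n is analyzed in [2], and a pilot sample is used to choose m in [10]. More recent work on budget allocation for Sobol indices [6, 12] deals with mean squared errors.

Here all three theorems of [7] are proved from three observations.

- The contribution of one exploration converges in L² as m → ∞. It can therefore be replaced by its limit, and no limit theorem for triangular arrays is needed.
- The pilot estimator is made of sample variances. Its centering is therefore explicit, and it lies below the target.
- The loss is exactly a sum of two nonnegative terms, from which both the limit law and the lower bound can be read off.

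The tools are standard. Mean-square approximation by an i.i.d. sum is the device behind Hájek's projection method, and the delta method with a moving center is also classical [11, Chapters 11 and 3]. The identity used for the loss is familiar from the economic order quantity model [3]. Multiplying monomials so that the variables cancel is the basic idea of geometric programming [1]. No result of [7] is used, and the only limit theorem invoked, apart from Slutsky's lemma and continuous mapping, is the central limit theorem for i.i.d. square-integrable vectors.

Sections 2, 3 and 4 state the three theorems, numbered as in [7]. Section 5 works out an example and Section 6 compares the hypotheses. Appendix A contains the proofs, which use two short lemmas proved in Appendix B.

## 2 Sensitivity indices of a stochastic model

### 2.1 The two kinds of indices

Let $Y=f(X,Z)$, where the inputs $X_1,\dots,X_p$ and the noise $Z$ are independent. The indices of the first and second kinds are

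$$
S_j'=\frac{\operatorname{Var}\mathrm E[Y|X_j]}{\operatorname{Var}Y},
\qquad
S_j''=\frac{\operatorname{Var}\mathrm E[Y|X_j]}{\operatorname{Var}\mathrm E[Y|X]},
\qquad j=1,\dots,p.
$$

Let $\tilde X$ be an independent copy of $X$ and put $\mathbf X=(X,\tilde X)$. Let $\tilde X_{-j}$ be $\tilde X$ with its $j$th coordinate replaced by $X_j$, and let $\tilde X_{-0}=X$. An *exploration* consists of $\mathbf X$ and the outputs

$$
Y_j^{(k)}=f(\tilde X_{-j},Z_j^{(k)}),\qquad j=0,\dots,p,\quad k=1,2,\dots,
$$

where the $Z_j^{(k)}$ are independent copies of $Z$, independent of $\mathbf X$. Only the repetitions $k\le m$ are observed. Write

$$
Y_j=Y_j^{(1)},\qquad \mu_j=\mathrm E[Y_j|\mathbf X],\qquad \tau_j=\operatorname{Var}[Y_j|\mathbf X],\qquad D_j=\mathrm E\,\mu_0\mu_j .
$$

Each $Y_j$ has the law of $Y$, and all the outputs are independent given $\mathbf X$. For $j\ge1$, the vectors $X$ and $\tilde X_{-j}$ are i.i.d. given $X_j$. This yields the usual pick-freeze identity

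$$
D_j-(\mathrm EY)^2=\operatorname{Var}\mathrm E[Y|X_j]. \tag{1}
$$

For $U=u(Y_0,\dots,Y_p)$, denote the average over repetitions by $\overline U=m^{-1}\sum_{k=1}^m u(Y_0^{(k)},\dots,Y_p^{(k)})$. If $U\in L^2$, conditioning on $\mathbf X$ gives

$$
\operatorname{Var}\overline U=\operatorname{Var}\mathrm E[U|\mathbf X]+\frac1m\,\mathrm E\operatorname{Var}[U|\mathbf X]. \tag{2}
$$

### 2.2 Inference

Let $\mathbb P_n$ denote the average over $n$ independent explorations, which cost $(p+1)mn$ runs. The estimators are

$$
\widehat S_j'=\frac{\mathbb P_n(\overline Y_0\overline Y_j)-(\mathbb P_n\overline Y_0)^2}{\mathbb P_n\big(\overline{Y_0^2}\big)-(\mathbb P_n\overline Y_0)^2},
\qquad
\widehat S_j''=\frac{\mathbb P_n(\overline Y_0\overline Y_j)-(\mathbb P_n\overline Y_0)^2}{\mathbb P_n\big((\overline Y_0)^2\big)-(\mathbb P_n\overline Y_0)^2}.
$$

The second is attributed in [7] to the report [5]. Throughout, an estimator whose denominator vanishes is set to zero. The vectors with coordinates $S'_j$, $\widehat S'_j$, and so on, are written in bold.

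**Theorem 1.** *Assume $\mathrm EY^4<\infty$ and $\operatorname{Var}\mu_0>0$. For fixed $m$, as $n\to\infty$,*

$$
\sqrt n\begin{pmatrix}\widehat{\mathbf S}'-\mathbf S'\\[4pt]
\widehat{\mathbf S}''-\mathbf S''\Big[1-\dfrac{\mathrm E\tau_0}{\mathrm E\tau_0+m\operatorname{Var}\mu_0}\Big]\end{pmatrix}
\xrightarrow{d}N(0,\Xi_m)
$$

*for some covariance matrix $\Xi_m$. These matrices have a limit $\Xi$ as $m\to\infty$. If $m=m_n\to\infty$ at any rate, the same vector converges in distribution to $N(0,\Xi)$.*

In particular, the bracket can be dropped when $\sqrt n/m\to0$.

## 3 The balance between explorations and repetitions

### 3.1 The criterion

Put

$$
\zeta_1=\sum_{j=1}^p\operatorname{Var}(\mu_0\mu_j),\qquad
\zeta_2=\sum_{j=1}^p\mathrm E(\mu_0^2\tau_j+\mu_j^2\tau_0),\qquad
\zeta_3=\sum_{j=1}^p\mathrm E\,\tau_0\tau_j .
$$

These are the constants of [7], because conditional independence gives, for $j\ge 1$,

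$$
\mathrm E[Y_0Y_j|\mathbf X]=\mu_0\mu_j,\qquad
\operatorname{Var}[Y_0Y_j|\mathbf X]=\mu_0^2\tau_j+\mu_j^2\tau_0+\tau_0\tau_j. \tag{3}
$$

An experiment with budget $T=(p+1)mn$ is judged by $v(m)/T$, where

$$
v(x)=\zeta_1x+\zeta_2+\zeta_3/x .
$$

Indeed, $\mathrm E[(\overline Y_0\overline Y_j)^2|\mathbf X]=(\mu_0^2+\tau_0/m)(\mu_j^2+\tau_j/m)$, so the variances of the estimators $\mathbb P_n(\overline Y_0\overline Y_j)$ of $D_j$ add up to $(p+1)v(m)/T$. In [7], $v$ carries a further constant factor that comes from a bound on the error in ranking the inputs. This factor cancels in all that follows.

Assume $\zeta_1>0$, so that the noise-to-signal ratio

$$
m^*=\sqrt{\zeta_3/\zeta_1}
$$

is defined. When $\zeta_3>0$, it is the minimizer of $v$ over $(0,\infty)$.

### 3.2 Estimation

Put $s_j^2=\overline{Y_j^2}-(\overline Y_j)^2$ and $Q_j=\overline{Y_0Y_j}$, and define

$$
\widehat m^*_{n,m}=\left(\frac{\sum_{j=1}^p\mathbb P_n(s_0^2s_j^2)}{\sum_{j=1}^p\{\mathbb P_n(Q_j^2)-(\mathbb P_nQ_j)^2\}}\right)^{1/2}.
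$$

This is the estimator (15) of [7]. The four terms (9)–(12) there are obtained by multiplying out $s_0^2s_j^2$. The appropriate centering turns out to be

$$
r_m=\Big(1-\frac1m\Big)\left(\frac{\zeta_3}{\zeta_1+(\zeta_2+\zeta_3)/m}\right)^{1/2}. \tag{4}
$$

It is immediate from (4) that

$$
r_m\le m^*-\frac{m^*}{m}
\qquad\text{and}\qquad
r_m=m^*+\frac{C+o(1)}m,\quad C=-m^*\Big(1+\frac{\zeta_2+\zeta_3}{2\zeta_1}\Big). \tag{5}
$$

**Theorem 2.** *Assume $\mathrm EY^8<\infty$ and $\zeta_1>0$. If $n\to\infty$ and $m\to\infty$, then*

$$
\sqrt n\,(\widehat m^*_{n,m}-r_m)\xrightarrow{d}N(0,\sigma^2),
$$

*where $\sigma=0$ if $\zeta_3=0$, and otherwise*

$$
\sigma^2=\frac{m^{*2}}4\operatorname{Var}\sum_{j=1}^p\left(\frac{\tau_0\tau_j}{\zeta_3}-\frac{(\mu_0\mu_j-D_j)^2}{\zeta_1}\right). \tag{6}
$$

By (5), this is Theorem 2 of [7] with its constants made explicit. When $\sqrt n/m\to0$, the centering can be replaced by $m^*$.

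## 4 The two-stage procedure

### 4.1 The procedure and its loss

The first stage uses $n_0$ explorations and $m_0$ repetitions, at a cost $K=(p+1)m_0n_0<T$, to compute $\widehat m=\widehat m^*_{n_0,m_0}$. The second stage spends the other $T-K$ runs on the Sobol estimators, with the number of repetitions chosen from $\widehat m$. As in [7], rounding is left out of the criterion, which is the excess-of-variance

$$
\widehat E=\frac{v(\widehat m)/(T-K)-v(m^*)/T}{v(m^*)/T}.
$$

### 4.2 The optimal rate

Suppose $\zeta_1,\zeta_3>0$, let $v(0)=+\infty$, and put

$$
A=\frac{v''(m^*)}{2v(m^*)}=\frac{\zeta_1}{m^*v(m^*)}>0.
$$

Since $\zeta_3=\zeta_1m^{*2}$, we have $v(x)-v(m^*)=\zeta_1(x-m^*)^2/x$. Hence, exactly,

$$
\widehat E=\frac K{T-K}+\frac T{T-K}\cdot\frac{m^*}{\widehat m}\cdot A\,(\widehat m-m^*)^2. \tag{7}
$$

The first term is the cost of the pilot sample, and the second is the cost of its error.

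The main theorem can now be stated. The assumption $\sigma>0$ is also made in [7], and it implies $\zeta_3>0$.

**Theorem 3.** *Assume $\mathrm EY^8<\infty$, $\zeta_1>0$ and $\sigma>0$. Let $m_0\to\infty$ and $n_0\to\infty$ as $T\to\infty$, with $K<T$. Let $W\sim N(0,1)$.*

*(i) If $m_0\sim T^{1/5}(p+1)^{-1/3}$ and $n_0\sim T^{2/5}(p+1)^{-2/3}$, so that $K\sim T^{3/5}$, then*

$$
T^{2/5}\widehat E\xrightarrow{d}1+A\,(p+1)^{2/3}(C+\sigma W)^2 .
$$

*(ii) Put $\kappa=\{(p+1)^2A^3m^{*2}\sigma^4\}^{1/5}>0$. For every choice of the sequences $m_0$ and $n_0$,*

$$
\liminf_{T\to\infty}P\big(T^{2/5}\widehat E\ge\kappa\big)\ge P(W\le-1)>0 .
$$

*In particular, no choice gives $T^{2/5+\delta}\widehat E=O_P(1)$ with $\delta>0$.*

The oracle property follows as well. If $K/T\to0$, then (7) and Theorem 2 give $\widehat E\xrightarrow{P}0$.

**Remark 1.** The limit printed in [7] lacks the term 1, and the correction is necessary. For $K=T^{3/5}$, identity (7) gives $T^{2/5}\widehat E\ge1$, whereas the printed limit is smaller than 1 with positive probability. The term $K/(T-K)$ is present in Lemma 1 of [7] and is lost when that lemma is applied. The printed law is the limit of $T^{2/5}\{\widehat E-K/(T-K)\}$, as the proof below also shows. The rate is not affected.

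## 5 Illustration on the linear model

Let $Y=X_1+\beta X_2+\gamma Z$, where $\gamma\neq0$, the inputs are standard normal, and $Z$ has mean zero, variance one and a finite eighth moment. Then $\tau_j=\gamma^2$ and

$$
\zeta_1=2(1+\beta^2)^2+1+\beta^4,\qquad \zeta_2=4(1+\beta^2)\gamma^2,\qquad \zeta_3=2\gamma^4 .
$$

The sum in (6) is a nonconstant polynomial in independent normal variables, so $\sigma>0$ and Theorem 3 applies. For $\beta=1.2$ and $\gamma=4$, one recovers the value $m^*\approx5.8$ of [7] and finds $C\approx-136$. A pilot sample with few repetitions is therefore centered well below $m^*$.

If $Z$ is a random sign, the model satisfies all the assumptions of [7], so the discrepancy in Remark 1 does occur under them. If $Z$ is normal, as in the experiments of [7], the envelope assumption recalled below fails, but Theorems 1–3 above still apply.

## 6 Discussion

The three theorems of [7] have been obtained with the one correction in Remark 1, and under weaker hypotheses.

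First, [7] assumes an envelope $|f(x,z)|\le F(x)$ with $\mathrm EF(X)^8<\infty$. (The absolute value is omitted in its display (7) but used in its proofs.) This implies $\mathrm EY^8<\infty$, which is all the integrability needed here, and four moments are enough for Theorem 1. The independence of the inputs and the conditions $\operatorname{Var}\mu_0>0$ and $\zeta_1>0$ are implicit in [7], where they are needed for (1) and to define $\mathbf S''$ and $m^*$.

Second, optimality is proved in [7] under the assumption $C\ne0$. By (5), this always holds in the setting of Theorem 3.

Third, the competing designs in [7] have the form $K\propto T^\alpha$ and $m_0\propto n_0^{1/2+\beta}$, with $0<\alpha\le1$ and $\beta>-1/2$. Theorem 3(ii) covers every design in which $m_0$ and $n_0$ tend to infinity.

As in [7], the lower bound concerns this particular pilot estimator and the unrounded criterion. Bias-corrected pilot estimators and the effect of rounding are not treated.

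## A Proofs

Lemmas 1 and 2 are in Appendix B. Recall that, by the Cauchy–Schwarz inequality, the product of two sequences that converge in $L^{2q}$ converges in $L^q$. Theorem 1 is not needed for Theorems 2 and 3.

### Proof of Theorem 1

The vector of the $2p$ estimators is $g(\mathbb P_n\xi_m)$, where

$$
\xi_m=\Big(\overline Y_0,\ \overline{Y_0^2},\ (\overline Y_0)^2,\ (\overline Y_0\overline Y_j)_{j=1}^p\Big),
\qquad
g(a,b,c,d)=\left(\Big(\frac{d_j-a^2}{b-a^2}\Big)_{j=1}^p,\Big(\frac{d_j-a^2}{c-a^2}\Big)_{j=1}^p\right).
$$

By Lemma 1, $\overline Y_j\to\mu_j$ in $L^4$ and $\overline{Y_0^2}\to\mu_0^2+\tau_0$ in $L^2$. So $\xi_m$ has a limit $\xi$ in $L^2$.

At the point $\mathrm E\xi_m$, the numerators of $g$ equal $\operatorname{Var}\mathrm E[Y|X_j]$, by (1) and because $\mathrm E\,\overline Y_0\overline Y_j=D_j$. The denominators equal $\operatorname{Var}Y$ and, by (2), $\operatorname{Var}\mu_0+\mathrm E\tau_0/m$. Thus $g(\mathrm E\xi_m)$ is the stated centering. Both denominators are at least $\operatorname{Var}\mu_0>0$, so $g$ is smooth near each $\mathrm E\xi_m$ and near $\mathrm E\xi$.

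For fixed $m$, Lemma 2 applied to a constant sequence gives the claim with $\Xi_m=\operatorname{Cov}(\dot g(\mathrm E\xi_m)\xi_m)$. For $m\to\infty$, it gives the claim with $\Xi=\operatorname{Cov}(\dot g(\mathrm E\xi)\xi)$. Finally, $\Xi_m\to\Xi$ because $\xi_m\to\xi$ in $L^2$. ∎

### Proof of Theorem 2

We have $\widehat m^*_{n,m}=g(\mathbb P_n\xi_m)$, where, with sums over $j=1,\dots,p$,

$$
\xi_m=\Big(\sum_j s_0^2s_j^2,\ \sum_jQ_j^2,\ Q_1,\dots,Q_p\Big),
\qquad
g(a,b,d)=\Big(\frac a{b-\sum_jd_j^2}\Big)^{1/2}.
$$

Given $\mathbf X$, the sample variances $s_0^2$ and $s_j^2$ are independent, with means $(1-1/m)\tau_0$ and $(1-1/m)\tau_j$. Together with (2) and (3), this gives

$$
\sum_j\mathrm E\,s_0^2s_j^2=\Big(1-\frac1m\Big)^2\zeta_3,
\qquad
\sum_j\operatorname{Var}Q_j=\zeta_1+\frac{\zeta_2+\zeta_3}m .
$$

Hence $g(\mathrm E\xi_m)=r_m$. If $\zeta_3=0$, the first equality shows that $\widehat m^*_{n,m}=0=r_m$ almost surely, and the claim holds. Suppose $\zeta_3>0$.

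Lemma 1, applied to $Y_j\in L^8$ and to $Y_j^2,\,Y_0Y_j\in L^4$, shows that $s_j^2\to\tau_j$ and $Q_j\to\mu_0\mu_j$ in $L^4$. Therefore

$$
\xi_m\to\xi=\Big(\sum_j\tau_0\tau_j,\ \sum_j\mu_0^2\mu_j^2,\ \mu_0\mu_1,\dots,\mu_0\mu_p\Big)\quad\text{in }L^2 .
$$

At $\mathrm E\xi$, the numerator and denominator in $g$ are $\zeta_3>0$ and $\zeta_1>0$, so $g$ is smooth near this point and Lemma 2 applies. The gradient there is

$$
\frac{m^*}{2}\Big(\frac1{\zeta_3},\ -\frac1{\zeta_1},\ \frac{2D_1}{\zeta_1},\dots,\frac{2D_p}{\zeta_1}\Big),
$$

which gives (6). ∎

### Proof of Theorem 3

By Theorem 2,

$$
\widehat m=r_{m_0}+\frac{\sigma W_T}{\sqrt{n_0}},\qquad W_T\xrightarrow{d}W. \tag{8}
$$

(i) Both $T^{1/5}/m_0$ and $T^{1/5}/\sqrt{n_0}$ tend to $(p+1)^{1/3}$. So (5) and (8) give

$$
T^{1/5}(\widehat m-m^*)\xrightarrow{d}(p+1)^{1/3}(C+\sigma W).
$$

Multiply (7) by $T^{2/5}$. The first term tends to 1. The second converges in distribution to $A(p+1)^{2/3}(C+\sigma W)^2$, since $T/(T-K)\to1$ and $m^*/\widehat m\xrightarrow{P}1$.

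(ii) On the event $\{W_T\le-1\}$, (5) and (8) give

$$
m^*-\widehat m\ge\frac{m^*}{m_0}+\frac{\sigma}{\sqrt{n_0}} .
$$

In particular $m^*/\widehat m\ge1$ on this event, and (7) yields the three inequalities

$$
\widehat E\ge\frac{(p+1)m_0n_0}T,\qquad
\widehat E\ge\frac{A\,m^{*2}}{m_0^2},\qquad
\widehat E\ge\frac{A\sigma^2}{n_0}.
$$

Multiply the square of the first, the second, and the square of the third. Both $m_0$ and $n_0$ cancel, leaving $\widehat E^{\,5}\ge\kappa^5/T^2$. The probability of the event tends to $P(W\le-1)$. ∎

## B Two lemmas for the asymptotics

**Lemma 1.** *Let $2\le q<\infty$ and $U=u(Y_0,\dots,Y_p)\in L^q$. Then $\overline U\to\mathrm E[U|\mathbf X]$ in $L^q$ as $m\to\infty$.*

*Proof.* The map $R_mU=\overline U-\mathrm E[U|\mathbf X]$ is linear, and $\|R_mU\|_q\le2\|U\|_q$ by the inequalities of Minkowski and Jensen. If $|U|\le M$, then $\mathrm E(R_mU)^2=\mathrm E\operatorname{Var}[U|\mathbf X]/m\le M^2/m$, so that

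$$
\mathrm E|R_mU|^q\le(2M)^{q-2}M^2/m\to0 .
$$

For general $U$, truncation at level $M$ then gives $\limsup_m\|R_mU\|_q\le2\|U\mathbf 1\{|U|>M\}\|_q$. Let $M\to\infty$. ∎

**Lemma 2.** *Let $\xi_m$ and $\xi$ be square-integrable vector functions of one exploration, with $\xi_m\to\xi$ in $L^2$. Let $g$ be measurable, and continuously differentiable near $\mathrm E\xi$ with Jacobian $\dot g$. If $n\to\infty$ and $m\to\infty$, then*

$$
\sqrt n\,\{g(\mathbb P_n\xi_m)-g(\mathrm E\xi_m)\}\xrightarrow{d}N\big(0,\operatorname{Cov}(\dot g(\mathrm E\xi)\,\xi)\big).
$$

*Proof.* Write $\mathbb G_n\eta=\sqrt n(\mathbb P_n\eta-\mathrm E\eta)$. Since the explorations are i.i.d.,

$$
\mathrm E\|\mathbb G_n\xi_m-\mathbb G_n\xi\|^2\le\mathrm E\|\xi_m-\xi\|^2\to0 .
$$

The classical central limit theorem for $\mathbb G_n\xi$ therefore gives $\mathbb G_n\xi_m\xrightarrow{d}N(0,\operatorname{Cov}\xi)$. In particular, $\mathbb P_n\xi_m$ and $\mathrm E\xi_m$ both tend to $\mathrm E\xi$ in probability. With probability tending to one, the quantity in the statement thus equals $J_n\,\mathbb G_n\xi_m$, where

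$$
J_n=\int_0^1\dot g\big(t\,\mathbb P_n\xi_m+(1-t)\mathrm E\xi_m\big)\,dt\xrightarrow{P}\dot g(\mathrm E\xi).
$$

The claim follows from Slutsky's lemma. ∎
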